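\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\opt}{{\rm opt}}
\newcommand{\eq}{{\rm eq}}
\newcommand{\nei}{{\mathcal{N}_i}}
\newcommand{\nee}{\mathcal{N}}
\newcommand{\poa}{{\rm PoA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Ent}{\mathcal{E}}

\title{Optimal Utility Design with Information Sharing Constraints: Knowing the Welfare Function Can Yield a Polynomial Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study agents who jointly maximize a nondecreasing submodular welfare function while each observes only its neighbors in a directed graph. A designer who knows the graph and the welfare function, but not the action sets, may assign arbitrary utilities. We first characterize the best worst-case price of anarchy on every graph, as an infimum of linear program values, and show that it is the same for pure, mixed and coarse correlated equilibria. We then show that the standard designs can be polynomially far from this optimum. On an explicit family of acyclic graphs with $n$ agents, a design in which agents use the welfare function to forecast unobserved actions is within a constant factor of optimal. Its guarantee exceeds that of marginal contribution, of every consistent valid design, and of every design that evaluates welfare only locally, by a factor $\Omega(n^{0.0115})$. The gain comes from a non-Shannon information inequality, and it is at most $2$ when welfare is restricted to entropy functions.
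\end{abstract}

\section{Introduction}

In game theoretic control, a designer steers a multiagent system by choosing what each agent maximizes. The choice is judged by its price of anarchy, the worst ratio of equilibrium welfare to optimal welfare. If welfare is nondecreasing and submodular and all actions are observed, any valid utility guarantees $1/2$ \cite{Vetta}, and more refined objectives reach $1-1/e$ \cite{Gairing,FW}.

Less is known when agent $i$ observes only its incoming neighbors in a graph $G$. Grimsman, Brown and Marden \cite{GBM} showed that validity alone may then guarantee only $1/(n+1)$. They proved that valid utilities which are also \emph{consistent} guarantee $1/(1+\alpha^*(\bar G))$, where $\alpha^*(\bar G)$ is the fractional independence number of the graph of reciprocal edges. They also proved that no utilities guarantee more than $1/\alpha(G)$, where $\alpha$ is the independence number. These bounds can differ by a factor of order $n$, and the optimal utilities were left open.

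On acyclic graphs, the marginal contribution utility gives the distributed greedy algorithm \cite{GS,Grimsman,Downie}, and \cite{Grimsman} leaves open whether any other decision rule does better. The closest work on optimal design is that of Singh, Wesley and Brown \cite{SWB} and Singh and Brown \cite{SB}. Extending \cite{PCM}, they optimize the pure price of anarchy on any graph by a linear program. In their model, welfare and utilities are both sums over resources of functions of the number of users. They prove that marginal contribution is optimal for set cover games on several families of graphs.

This paper allows all nondecreasing submodular welfare functions and all utilities, and asks:
\begin{enumerate}
\item What is the best guarantee on a given graph, and which utilities attain it?
\item How much is lost by using marginal contribution, or any other consistent valid utility?
\end{enumerate}
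Throughout, utilities may depend on the graph and the entire welfare function, but not on the action sets. We place no limit on their computational cost.

Theorem~\ref{thm:exact} answers the first question. The only obstruction to a guarantee is a pair of random action profiles, one poor and one good, that no single agent can tell apart. A linear program turns the absence of such a pair into utilities. The program follows the smoothness framework \cite{Roughgarden,NR,PCM}. The new step is to show that no utilities, smooth or not, do better in the worst case.

Theorem~\ref{thm:sep} shows that the loss in the second question can be polynomial in $n$. We give acyclic graphs on which an explicit design guarantees $7/(9\alpha(G))$, while no consistent valid design and no local design guarantees more than $n^{-0.0115}/\alpha(G)$. For agents who know the welfare function, greedy is therefore not optimal within any constant factor. The proof turns the argument behind the Zhang--Yeung inequality \cite{ZY,MMRV} into a decision rule. That inequality has been used to improve on polymatroid bounds in network coding \cite{DFZ} and index coding \cite{SJ}. We amplify the gain by lexicographic products, as \cite{BKL} does for index coding.

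Theorem~\ref{thm:ent} shows that marginal contribution is nearly optimal on every graph when welfare is restricted to entropy functions. Combined with known results, it implies that the bound $1/\alpha(G)$ can be loose by a factor $n^{1-o(1)}$, and that comparing the optimal guarantee for entropy functions with a given threshold is undecidable.

\section{Model}

Let $S$ be a finite set and $N=\{1,\dots,n\}$ a set of agents. Let $\Sub$ be the class of functions $f:2^S\to\mathbb{R}$, over all finite $S$, that are submodular, nondecreasing and satisfy $f(\emptyset)=0$. We ignore the zero function whenever a ratio is formed. Juxtaposition of sets denotes union, and
\begin{align*}
\Delta(A|B)&=f(AB)-f(B),\\
I(A;B|C)&=\Delta(A|C)-\Delta(A|BC),
\end{align*}
with $I(A;B)=I(A;B|\emptyset)$. For $f\in\Sub$, the quantity $I(A;B|C)$ is nonnegative and symmetric in $A$ and $B$. It obeys the chain rule $I(A;BD|C)=I(A;B|C)+I(A;D|BC)$.

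A \emph{profile} is a tuple $x\in(2^S)^n$. Inside $f$ or $\Delta$, a tuple stands for the union of its entries. Agent $i$ observes the set $\nei\subseteq N\setminus\{i\}$ of its incoming neighbors in a directed graph $G$. It has a real utility $U_i(x_i,x_\nei)$ and a nonempty action set $X_i\subseteq2^S$. A profile $x^\eq\in\prod_iX_i$ is an \emph{equilibrium} if
\begin{equation}\label{eq:eq}
U_i(x_i^\eq,x^\eq_\nei)\ge U_i(x_i,x^\eq_\nei)\quad\text{for all } i \text{ and } x_i\in X_i.
\end{equation}
A random $x^\eq$ that satisfies \eqref{eq:eq} in expectation is a \emph{coarse correlated equilibrium}. Mixed Nash equilibria are a special case. If $G$ is acyclic, pure equilibria exist, and they are the outcomes of best responses made in topological order.

\subsection{Utility Designs}

Fix $G$ and a class $\mathcal F\subseteq\Sub$. A \emph{design} assigns utilities $U=(U_1,\dots,U_n)$ to each $f\in\mathcal F$. Its \emph{price of anarchy} is the infimum of $f(x^\eq)/f(x^\opt)$ over $f\in\mathcal F$, action sets and equilibria. Here $x^\opt$ maximizes $f$ on $\prod_iX_i$, and we require $f(x^\opt)>0$. We write $\poa^*(\mathcal F,G)$ for the supremum of this quantity over all designs.

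Two families of designs serve as benchmarks. A design is \emph{local} if $U_i(x_i,x_\nei)$ depends on $f$ only through its values on subsets of $x_i\cup\bigcup_{j\in\nei}x_j$.

For the second family, $U_i$ is defined on whole profiles and unobserved actions are replaced by $\emptyset$, as in \cite{GBM}. The design is \emph{valid} if $U_i(x)\ge\Delta(x_i|x_{-i})$ and $\sum_iU_i(x)\le f(x)$ for all $x$. It is \emph{consistent} if $U_i(x_i,x_T)\ge U_i(x_i,x_{T'})$ whenever $T\subseteq T'\subseteq N\setminus\{i\}$. Valid utilities are nonnegative, so $U_i(x_i,x_\emptyset)\le f(x_i)$. Hence every consistent valid design, local or not, satisfies
\begin{equation}\label{eq:sandwich}
\Delta(x_i|x_\nei)\le U_i(x_i,x_\nei)\le f(x_i).
\end{equation}
\emph{Marginal contribution}, $U_i=\Delta(x_i|x_\nei)$, belongs to both families.

\section{The Optimal Price of Anarchy}

\begin{definition}
Jointly distributed random profiles $(a,b)$ are \emph{indistinguishable} on $G$ if, for every $i$, the pairs $(a_i,a_\nei)$ and $(b_i,a_\nei)$ have the same distribution.
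\end{definition}

For any two profiles, let
\[
\Lambda_U(a,b)=\sum_i\big[U_i(b_i,a_\nei)-U_i(a_i,a_\nei)\big].
\]
Let $\gamma(f,G)$ be the value of the following linear program, whose variables are $\gamma$ and all values of the utilities:
\begin{equation}\label{eq:lp}
\begin{aligned}
&\max_{\gamma,U}\ \gamma\quad\text{subject to}\\
&\gamma f(b)\le f(a)+\Lambda_U(a,b)\quad\text{for all }a,b\in(2^S)^n.
\end{aligned}
\end{equation}
The \emph{direct power} $f^{\oplus m}$ is the function $(T^1,\dots,T^m)\mapsto\sum_tf(T^t)$ on $m$ disjoint copies of $S$. The class $\Sub$ is closed under direct powers, as are the classes of coverage, matroid rank and entropy functions.

\begin{theorem}\label{thm:exact}
Let $G$ be any directed graph, and let $\mathcal F\subseteq\Sub$ be closed under direct powers. Then
\begin{equation}\label{eq:exact}
\poa^*(\mathcal F,G)=\inf_{f\in\mathcal F}\gamma(f,G)=\inf_{f\in\mathcal F}\ \min_{(a,b)}\frac{\E f(a)}{\E f(b)},
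\end{equation}
where $(a,b)$ ranges over indistinguishable pairs with $\E f(b)>0$. The design that solves \eqref{eq:lp} for each $f$ attains this value, and its guarantee also holds for the expected welfare of every coarse correlated equilibrium.
\end{theorem}

We outline the argument before giving it. An indistinguishable pair makes each agent indifferent between $a_i$ and $b_i$ on average, whatever its utility. An equilibrium needs more, since all agents must weakly prefer $a_i$ at once. We take many independent copies of the pair. Concentration of measure then lets us move each $b_i$ into the lower tail of agent $i$'s ranking at a negligible cost in welfare.

As an example, let $J$ be a maximum independent set and $f(T)=|T|$. For $i\in J$, let the $a_i$ be one common uniformly random singleton, and let the $b_i$ be independent uniformly random singletons. Set $a_i=b_i=\emptyset$ for $i\notin J$. This pair is indistinguishable, and letting $|S|\to\infty$ recovers \cite[Prop.~1]{GBM}:
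\begin{equation}\label{eq:alpha}
\poa^*(\Sub,G)\le1/\alpha(G).
\end{equation}

\begin{proof}
Program \eqref{eq:lp} is feasible with $\gamma=0$ and $U=0$. The constraint for $a=b=(S,\dots,S)$ gives $\gamma\le1$. The dual program minimizes $\sum\mu(a,b)f(a)$ over measures $\mu\ge0$ such that $\sum\mu(a,b)f(b)=1$ and
\[
\mu(a_i=x,\ a_\nei=y)=\mu(b_i=x,\ a_\nei=y)
\]
for all $i,x,y$. After normalization, these measures are exactly the laws of indistinguishable pairs with $\E f(b)>0$. Strong duality gives the second equality in \eqref{eq:exact}.

Let $U$ solve \eqref{eq:lp}. Every coarse correlated equilibrium has $\E\Lambda_U(x^\eq,x^\opt)\le0$. Therefore $\E f(x^\eq)\ge\gamma(f,G)f(x^\opt)$, which is the claimed guarantee.

For the converse, fix $f\in\mathcal F$ and an indistinguishable pair $(a,b)$ with $\E f(b)>0$. Let $U$ be arbitrary utilities for $f^{\oplus m}$. Draw $m$ independent copies $(a^t,b^t)$ of the pair, and set $\mathbf a_i=(a_i^t)_{t\le m}$ and $\mathbf b_i=(b_i^t)_{t\le m}$. These are actions for $f^{\oplus m}$. Put
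\[
\varepsilon=\frac1{4n},\qquad \rho=\sqrt{\frac m2\ln\frac1\varepsilon}.
\]

Fix $i$ and condition on $\mathbf a_\nei$. Then $\mathbf a_i$ and $\mathbf b_i$ have the same law $\nu$, which is a product measure on $(2^S)^m$. Let $q_i$ be the least number for which
\[
L_i=\{x:U_i(x,\mathbf a_\nei)\le q_i\}
\]
satisfies $\nu(L_i)\ge\varepsilon$. By minimality, the event $U_i(\mathbf a_i,\mathbf a_\nei)<q_i$ has probability less than $\varepsilon$.

Let $d(x)$ be the least number of the $m$ coordinates of $x$ that must be changed to reach $L_i$. Changing one coordinate changes $d$ by at most $1$. McDiarmid's inequality \cite{McD} therefore bounds each of $\nu(d\ge\E d+s)$ and $\nu(d\le\E d-s)$ by $e^{-2s^2/m}$, for $s\ge0$. Since $\nu(d=0)\ge\varepsilon$, the second bound forces $\E d\le\rho$. The first then shows that $d(\mathbf b_i)>2\rho$ has probability at most $\varepsilon$.

Remove the conditioning and take a union bound. With probability at least $1/2$, every agent $i$ has an action $\mathbf b_i'$ that differs from $\mathbf b_i$ in at most $2\rho$ coordinates and satisfies
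\[
U_i(\mathbf b_i',\mathbf a_\nei)\le q_i\le U_i(\mathbf a_i,\mathbf a_\nei).
\]
By Chebyshev's inequality, for large $m$ some such outcome also has $f^{\oplus m}(\mathbf a)$ and $f^{\oplus m}(\mathbf b)$ within $m^{2/3}$ of their means. Fix that outcome and take $X_i=\{\mathbf a_i,\mathbf b_i'\}$. Then $\mathbf a$ is a pure equilibrium, and
\[
\frac{f^{\oplus m}(\mathbf a)}{f^{\oplus m}(\mathbf b')}\le\frac{m\,\E f(a)+m^{2/3}}{m\,\E f(b)-m^{2/3}-2n\rho f(S)}.
\]
The right side does not depend on $U$, and it tends to $\E f(a)/\E f(b)$ as $m\to\infty$.
\end{proof}

\section{Outperforming Consistent Valid Utilities}

Theorem~\ref{thm:exact} identifies an optimal design, but does not say whether it is substantially better than the familiar ones. We now construct graphs on which it is.

The building block is the graph $\Gamma$ of Table~\ref{tab:gamma}. Its $21$ nodes form six groups $\mathsf{C},\mathsf{A},\mathsf{D},\mathsf{B},\mathsf{P},\mathsf{F}$. A node observes every node of the groups listed in its row, and no other node. Each group observes only earlier groups, so $\Gamma$ is acyclic.

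\begin{table}[ht]
\centering
\caption{The graph $\Gamma$. The last two columns are used in Lemmas~\ref{lem:block} and~\ref{lem:hard}.}
\label{tab:gamma}
\begin{tabular}{ccccc}
\hline
Group & Nodes & Observes & Bound & $4r_v$\\
\hline
$\mathsf C$ & 3 & none & $f(C)$ & 2\\
$\mathsf A$ & 2 & none & $f(A)$ & 2\\
$\mathsf A$ & 1 & $\mathsf C$ & $\Delta(A|C)$ & 1\\
$\mathsf D$ & 1 & $\mathsf C$ & $\Delta(D|C)$ & 2\\
$\mathsf B$ & 2 & none & $f(B)$ & 2\\
$\mathsf B$ & 4 & $\mathsf A,\mathsf C$ & $\Delta(B|AC)$ & 1\\
$\mathsf B$ & 1 & $\mathsf A,\mathsf D$ & $\Delta(B|AD)$ & 1\\
$\mathsf P$ & 3 & $\mathsf B,\mathsf C$ & $\Delta(W|BC)$ & 1\\
$\mathsf P$ & 1 & $\mathsf B,\mathsf D$ & $\Delta(W|BD)$ & 1\\
$\mathsf F$ & 3 & $\mathsf A,\mathsf B$ & $\Delta(W|ABZ)$ & 1\\
\hline
\end{tabular}
\end{table}

The \emph{lexicographic product} $\Gamma[K]$ replaces each node $v$ of $\Gamma$ by a copy of a graph $K$, called block $v$. Agent $(v,u)$ observes all of block $w$ for each $w\in\nee_v$. It also observes $(v,u')$ for each $u'$ that $u$ observes in $K$. Let $G_0$ be a single node and $G_k=\Gamma[G_{k-1}]$. Then $G_k$ is acyclic and has $n=21^k$ agents.

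\begin{theorem}\label{thm:sep}
For $k\ge1$ we have $\alpha(G_k)=7^k$, and the following hold on $G_k$ for the class $\Sub$.
\begin{enumerate}
\item An explicit design has price of anarchy at least
\[
\frac{6}{7^{k+1}+5}\ge\frac{7}{9\,\alpha(G_k)}.
\]
\item Every local design and every consistent valid design has price of anarchy at most
\[
\Big(\frac4{29}\Big)^k=\frac{n^{-\delta}}{\alpha(G_k)},\quad \delta=\frac{\ln(29/28)}{\ln21}>0.0115.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:alpha}, the design in statement 1) achieves at least $7/9$ of the optimal guarantee. It rests on one change to marginal contribution, applied at every level of the product. An agent in group $\mathsf F$ sees the sets $A$ and $B$ chosen by groups $\mathsf A$ and $\mathsf B$, but not the sets $C$ and $D$ chosen by $\mathsf C$ and $\mathsf D$. It searches $S$ for a \emph{forecast} $Z$ that best accounts for the overlap between $A$ and $B$, and then acts as if $Z$ had already been chosen.

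The forecast need not equal $C$. However, $C$ is one of the candidates, so $Z$ scores at least as well. In the configurations that are worst for marginal contribution, submodularity forces every high-scoring set to share value with the unobserved actions.

We prove statement 1) here and statement 2) in Appendix~\ref{app:hard}. Given $A,B\subseteq S$, define the score
\[
\sigma(Z)=I(Z;AB)-2I(Z;A|B)-2I(Z;B|A).
\]
The first lemma is the elementary inequality underlying \cite{ZY,MMRV}. There, $Z$ is a random variable arranged so that the last term vanishes. We instead use the inequality to bound that term from below.

\begin{lemma}\label{lem:zy}
For $f\in\Sub$ and $A,B,C,D,Z\subseteq S$,
\begin{align*}
\sigma(Z)\le{}&I(A;B|C)+I(A;B|D)+I(C;D)\\
&+3I(Z;CD|AB).
\end{align*}
\end{lemma}

\begin{proof}
Let $s=I(Z;A|B)+I(Z;B|A)$, $J=I(Z;CD|AB)$ and $J_C=I(Z;C|AB)\le J$. The chain rule and nonnegativity give
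\begin{align*}
I(Z;A|C)&\le I(A;B|C)+I(Z;A|BC),\\
I(Z;A|BC)&\le I(Z;AC|B)=I(Z;A|B)+J_C,\\
I(Z;B|AC)&\le I(Z;BC|A)=I(Z;B|A)+J_C.
\end{align*}
Hence $I(Z;AB|C)\le I(A;B|C)+s+2J_C$. Expanding $I(Z;ABC)$ in two ways gives $I(Z;AB)+J_C=I(Z;C)+I(Z;AB|C)$. Therefore
\[
I(Z;AB)\le I(Z;C)+I(A;B|C)+s+J.
\]
The same holds with $D$ in place of $C$. Add the two inequalities and apply
\begin{align*}
I(Z;C)+I(Z;D)&\le I(C;D)+I(Z;CD)\\
&\le I(C;D)+I(Z;AB)+J.
\end{align*}
Since $\sigma(Z)=I(Z;AB)-2s$, the claim follows.
\end{proof}

Now give each node $v$ of $\Gamma$ a set $W_v\subseteq S$. Let $A,B,C,D$ be the unions of these sets over the corresponding groups, and let $W$ be the union over all nodes. For $Z\subseteq S$, put
\begin{equation}\label{eq:context}
Y_v=\begin{cases}ABZ&\text{if }v\in\mathsf F,\\ \bigcup_{w\in\nee_v}W_w&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:block}
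For every $Z\subseteq S$,
\[
\sum_v\Delta(W_v|Y_v)\le7f(W)+\sigma(C)-\sigma(Z).
\]
\end{lemma}

\begin{proof}
By monotonicity, $\Delta(W_v|Y_v)$ is at most the bound listed in Table~\ref{tab:gamma}. For the $18$ nodes outside $\mathsf F$, these bounds sum to
\begin{equation}\label{eq:rest}
\begin{aligned}
&4f(W)+f(C)+2f(A)+2f(B)\\
&+f(CD)+4f(ABC)+f(ABD)\\
&-3f(AC)-3f(BC)-f(AD)-f(BD).
\end{aligned}
\end{equation}
Since $CD\subseteq W$,
\begin{align*}
\Delta(W|ABZ)&=\Delta(W|AB)-I(Z;W|AB)\\
&\le\Delta(W|AB)-I(Z;CD|AB).
\end{align*}
By Lemma~\ref{lem:zy}, the three nodes of $\mathsf F$ thus contribute at most
\begin{equation}\label{eq:fore}
\begin{aligned}
&3f(W)-3f(AB)+f(AC)+f(BC)-f(ABC)\\
&+f(AD)+f(BD)-f(ABD)-f(CD)-\sigma(Z).
\end{aligned}
\end{equation}
The sum of \eqref{eq:rest} and \eqref{eq:fore} is $7f(W)-\sigma(Z)$ plus
\begin{align*}
&f(C)+2f(A)+2f(B)+3f(ABC)\\
&-3f(AB)-2f(AC)-2f(BC),
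\end{align*}
which is the expansion of $\sigma(C)$.
\end{proof}

Call a graph \emph{$\theta$-smooth} if for every $f\in\Sub$ it admits utilities $U$ such that, for all profiles $a,b$,
\begin{equation}\label{eq:smooth}
\Delta(b|a)\le\theta f(a)+\Lambda_U(a,b).
\end{equation}

\begin{lemma}\label{lem:rec}
If $K$ is $\theta$-smooth with $\theta\ge0$, then $\Gamma[K]$ is $(7\theta+1)$-smooth.
\end{lemma}

\begin{proof}
For a profile $a$ of $\Gamma[K]$, let $a^v$ be its restriction to block $v$, and let $W_v$ be the union of the actions in $a^v$. Define $A,B,C,D,W$ as above. Choose the forecast
\begin{equation}\label{eq:forecast}
Z\in\mathop{\rm arg\,max}_{Z'\subseteq S}\ \big[\theta\sigma(Z')-\Delta(Z'|AB)\big],
\end{equation}
breaking ties by a fixed order. Then $Z$ depends only on $f$, $A$ and $B$. It follows that every agent in block $v$ can compute the set $Y_v$ of \eqref{eq:context} from the other blocks that it observes.

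The function $f_v=\Delta(\,\cdot\,|Y_v)$ lies in $\Sub$. Give block $v$ the utilities $U^v$ that satisfy \eqref{eq:smooth} on $K$ for $f_v$. This defines utilities $U$ on $\Gamma[K]$. An agent's own action does not affect the set $Y_v$ of its block, so $\Lambda_U(a,b)=\sum_v\Lambda_{U^v}(a^v,b^v)$, where $Z$ and all $U^v$ are computed from $a$. Then
\begin{align}
\Delta(b|a)&\le\Delta(Z|W)+\sum_v\Delta(b^v|WZ)\label{eq:r1}\\
&\le\Delta(Z|AB)+\sum_v\Delta(b^v|W_vY_v)\label{eq:r2}\\
&\le\Delta(Z|AB)+\theta\sum_v\Delta(W_v|Y_v)+\Lambda_U(a,b)\label{eq:r3}\\
&\le7\theta f(W)+\theta\sigma(C)\notag\\
&\qquad-\big[\theta\sigma(Z)-\Delta(Z|AB)\big]+\Lambda_U(a,b)\label{eq:r4}\\
&\le7\theta f(W)+\Delta(C|AB)+\Lambda_U(a,b).\label{eq:r5}
\end{align}
Here \eqref{eq:r1} uses monotonicity and submodularity, and \eqref{eq:r2} uses submodularity with $AB\subseteq W$ and $W_vY_v\subseteq WZ$. Inequality \eqref{eq:r3} is \eqref{eq:smooth} for each $f_v$, and \eqref{eq:r4} is Lemma~\ref{lem:block}. Inequality \eqref{eq:r5} holds because $C$ is a candidate in \eqref{eq:forecast}. Finally, $\Delta(C|AB)\le f(W)=f(a)$.
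\end{proof}

We can now prove statement 1). A single node is $1$-smooth with $U=f$, because $\Delta(b|a)\le f(b)$. By Lemma~\ref{lem:rec}, $G_k$ is $\theta_k$-smooth with $\theta_k=(7^{k+1}-1)/6$. Since $\Lambda_U(x^\eq,x^\opt)\le0$,
\[
f(x^\opt)\le f(x^\eq)+\Delta(x^\opt|x^\eq)\le\frac{7^{k+1}+5}{6}f(x^\eq).
\]
It remains to compute $\alpha(G_k)$. Independence numbers multiply under lexicographic products, so $\alpha(G_k)=\alpha(\Gamma)^k$. The seven nodes of $\mathsf P\cup\mathsf F$ are independent. Conversely, the guarantee just proved and \eqref{eq:alpha} give $\alpha(\Gamma)^k\le(7^{k+1}+5)/6$ for all $k$. Hence $\alpha(\Gamma)=7$.

\section{A Bound from Entropy Functions}

Let $\Ent\subseteq\Sub$ be the class of entropy functions $f(T)=H(\xi_s:s\in T)$, where the $\xi_s$ are finitely valued random variables. Such objectives arise in sensor selection. Define
\[
\eta(G)=\sup_\xi\frac{\sum_iH(\xi_i|\xi_\nei)}{H(\xi)}\in[1,n],
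\]
where $\xi=(\xi_1,\dots,\xi_n)$ is finitely valued and nonconstant. Let $G^+$ be $G$ with one extra agent, who observes all others and is observed by none.

\begin{theorem}\label{thm:ent}
For every directed graph $G$,
\[
\frac1{1+\eta(G)}\le\poa^*(\Ent,G)\le\frac1{\eta(G)},
\]
and marginal contribution guarantees the lower bound. Moreover, $\poa^*(\Ent,G^+)=1/(1+\eta(G))$.
\end{theorem}

On $\Ent$, no design therefore improves on marginal contribution by more than a factor of $2$. The reason is that a random variable can always be resampled conditionally on what an agent observes, which produces an indistinguishable pair. Theorem~\ref{thm:sep} shows that general submodular functions have no substitute for this operation.

\begin{proof}
Under marginal contribution, submodularity and \eqref{eq:eq} give
\begin{align*}
f(x^\opt)&\le f(x^\eq)+\sum_i\Delta(x_i^\opt|x^\eq_\nei)\\
&\le f(x^\eq)+\sum_i\Delta(x_i^\eq|x^\eq_\nei).
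\end{align*}
For $f\in\Ent$, the last sum is at most $\eta(G)f(x^\eq)$.

For the upper bound, let $\xi$ take values in $\Sigma^n$. Given $\xi$, draw $\xi_1',\dots,\xi_n'$ independently, with $\xi_i'$ following the conditional law of $\xi_i$ given $\xi_\nei$. Then
\[
H(\xi')\ge H(\xi'|\xi)=\sum_iH(\xi_i|\xi_\nei).
\]
Let $S=\Sigma^m$. Regard each string as a random variable by reading it at a common uniformly random position, and let $f\in\Ent$ be the resulting entropy function. Take $m$ independent samples of $(\xi,\xi')$. Let $a_i$ contain only the string of samples of $\xi_i$, and let $b_i$ contain only that of $\xi_i'$.

The pair $(a,b)$ is indistinguishable. The values $f(a)$ and $f(b)$ are the entropies of the empirical distributions of $\xi$ and $\xi'$, so their expectations tend to $H(\xi)$ and $H(\xi')$. Theorem~\ref{thm:exact} gives $\poa^*(\Ent,G)\le H(\xi)/H(\xi')$ whenever $H(\xi')>0$, which proves the upper bound.

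On $G^+$, give the extra agent $z$ the variable $\xi_z=(\xi_1,\dots,\xi_n)$. Then $\xi_z'=\xi_z$, so $H(\xi')=H(\xi)+\sum_{i\le n}H(\xi_i|\xi_\nei)$. Thus $\poa^*(\Ent,G^+)\le1/(1+\eta(G))$. For arbitrary variables on $G^+$, the numerator in $\eta(G^+)$ is at most
\[
\eta(G)H(\xi_N)+H(\xi_z|\xi_N)\le\eta(G)H(\xi_N,\xi_z).
\]
Hence $\eta(G^+)\le\eta(G)$, which gives the matching lower bound.
\end{proof}

The first corollary shows that \eqref{eq:alpha}, though nearly tight on $G_k$, is far from tight in general. It uses the Frankl--Wilson graphs \cite{FrW}, a variant of which was applied to index coding in \cite{LS}.

\begin{corollary}\label{cor:fw}
For infinitely many $n$ there is a graph $G$ on $n$ agents with $\alpha(G)=n^{o(1)}$ and $\poa^*(\Sub,G)\le n^{-1+o(1)}$.
\end{corollary}

\begin{proof}
For a prime $p$, let the agents be the $(p^2-1)$-subsets of a set of size $p^3$. Agents $i$ and $j$ observe each other when $|i\cap j|\not\equiv-1\pmod p$. Put $d=\binom{p^3}{p-1}$. Since $d\le p^{3p}$ and $n\ge p^{p^2-1}$, we have $d=n^{o(1)}$. An independent set is a uniform family with at most $p-1$ pairwise intersection sizes, so $\alpha(G)\le d$ by \cite{RW}.

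Let $w_i\in\mathbb F_p^d$ indicate the $(p-1)$-subsets of $i$. Then $\langle w_i,w_j\rangle=\binom{|i\cap j|}{p-1}$ modulo $p$. By Lucas' theorem this is $1$ for $j=i$ and $0$ for $j\in\nei$. So $w_i$ lies outside the span of $\{w_j:j\in\nei\}$. Take $\xi_i=\langle w_i,\zeta\rangle$ with $\zeta$ uniform in $\mathbb F_p^d$. Then $H(\xi_i|\xi_\nei)=\log p$ and $H(\xi)\le d\log p$. Hence $\poa^*(\Sub,G)\le\poa^*(\Ent,G)\le d/n$.
\end{proof}

The second corollary shows that, for the class $\Ent$, the infimum in \eqref{eq:exact} cannot be replaced by a finite rational linear program computed from $G$. This contrasts with the separable setting of \cite{SWB,SB}. We derive it from a theorem of Yashfe \cite{Yashfe} in Appendix~\ref{app:und}.

\begin{corollary}\label{cor:und}
No algorithm decides, given an acyclic graph $G$ and a rational number $t$, whether $\poa^*(\Ent,G)>t$.
\end{corollary}

\section{Conclusion}

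When utilities may depend on the whole welfare function, the optimal price of anarchy on any graph is determined by indistinguishable pairs of profiles. On some acyclic graphs, coming within a constant factor of this optimum requires utilities that are neither local nor both consistent and valid. Forecasting utilities suffice on those graphs.

Three questions remain open. The exponent in Theorem~\ref{thm:sep} is small, and we do not know the largest possible one. The forecast \eqref{eq:forecast} searches all subsets of $S$, and we do not know whether polynomially many evaluations of $f$ allow a similar gain. We also do not know whether Corollary~\ref{cor:und} holds for $\Sub$.

\begin{thebibliography}{99}

\bibitem{Vetta} A. Vetta, ``Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions,'' in \emph{Proc. FOCS}, 2002.

\bibitem{Gairing} M. Gairing, ``Covering games: Approximation through non-cooperation,'' in \emph{Proc. WINE}, 2009.

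\bibitem{FW} Y. Filmus and J. Ward, ``Monotone submodular maximization over a matroid via non-oblivious local search,'' \emph{SIAM J. Comput.}, vol.~43, 2014.

\bibitem{GBM} D. Grimsman, P. N. Brown, and J. R. Marden, ``Valid utility games with information sharing constraints,'' arXiv:2209.07055, 2022.

\bibitem{GS} B. Gharesifard and S. L. Smith, ``Distributed submodular maximization with limited information,'' arXiv:1706.04082, 2017.

\bibitem{Grimsman} D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, ``The impact of information in distributed submodular maximization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, 2019.

\bibitem{Downie} A. Downie, B. Gharesifard, and S. L. Smith, ``A programming approach for worst-case studies in distributed submodular maximization,'' in \emph{Proc. CDC}, 2022.

\bibitem{SWB} V. Singh, W. Wesley, and P. N. Brown, ``Optimal utility design with arbitrary information networks,'' arXiv:2501.17385, 2025.

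\bibitem{SB} V. Singh and P. N. Brown, ``Deriving the pure price of anarchy for networked resource allocation games,'' arXiv:2609.12077, 2026.

\bibitem{PCM} D. Paccagnan, R. Chandan, and J. R. Marden, ``Utility design for distributed resource allocation, Part I: Characterizing and optimizing the exact price of anarchy,'' arXiv:1807.01333, 2018.

\bibitem{Roughgarden} T. Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{J. ACM}, vol.~62, 2015.

\bibitem{NR} U. Nadav and T. Roughgarden, ``The limits of smoothness: A primal-dual framework for price of anarchy bounds,'' in \emph{Proc. WINE}, 2010.

\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol.~2, 2002.

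\bibitem{DFZ} R. Dougherty, C. Freiling, and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{SJ} H. Sun and S. A. Jafar, ``Index coding capacity: How far can one go with only Shannon inequalities?'' arXiv:1303.7000, 2013.

\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. FOCS}, 2011.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, 1989.

\bibitem{FrW} P. Frankl and R. M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol.~1, 1981.

\bibitem{LS} E. Lubetzky and U. Stav, ``Non-linear index coding outperforming the linear optimum,'' arXiv:0806.1919, 2008.

\bibitem{RW} D. K. Ray-Chaudhuri and R. M. Wilson, ``On $t$-designs,'' \emph{Osaka J. Math.}, vol.~12, 1975.

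\bibitem{Yashfe} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.

\bibitem{Yeung} R. W. Yeung, \emph{Information Theory and Network Coding}. Springer, 2008.

\bibitem{Nguyen} H. Q. Nguyen, ``Semimodular functions and combinatorial geometries,'' \emph{Trans. Amer. Math. Soc.}, vol.~238, 1978.

\end{thebibliography}

\appendix

\subsection{Proof for Statement 2) of Theorem~\ref{thm:sep}}\label{app:hard}

We first build a function of small total value to which every agent appears to contribute substantially. It starts from the V\'amos polymatroid and composes it along the product, in the spirit of \cite{BKL}.

\begin{lemma}\label{lem:hard}
For each $k\ge0$ there are a function $h_k\in\Sub$ on the agent set $N$ of $G_k$ and numbers $s_i\ge0$ such that $h_k(N)\le1$, $\sum_is_i=(29/4)^k$, and for all $i$,
\begin{equation}\label{eq:normal}
h_k(\{i\})=h_k(\nei\cup\{i\})-h_k(\nei)=s_i.
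\end{equation}
\end{lemma}

\begin{proof}
Define $\phi$ on subsets of the letters $\{\mathsf A,\mathsf B,\mathsf C,\mathsf D\}$ as follows. The empty set has value $0$, and singletons have value $2$. Pairs other than $\{\mathsf C,\mathsf D\}$ have value $3$. All remaining sets have value $4$. The gain from adding a letter to a set of size $0$, $1$, $2$ or $3$ lies in $\{2\}$, $\{1,2\}$, $\{0,1\}$ or $\{0\}$ respectively, so $\phi\in\Sub$.

Let each node in groups $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ carry the letter of its group, and let each node in $\mathsf P\cup\mathsf F$ carry all four letters. For a set $R$ of nodes of $\Gamma$, let $g(R)$ be one quarter of the value of $\phi$ on the letters carried by $R$. Then $g\in\Sub$ and $g\le1$. The gains $r_v=g(\nee_v\cup\{v\})-g(\nee_v)$ are given in Table~\ref{tab:gamma}, and they sum to $29/4$.

For $k=0$, give the single agent value $1$. For $k\ge1$, let $h=h_{k-1}$, with numbers $s_u$. For $T\subseteq N$ write $T_v=\{u:(v,u)\in T\}$, and define
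\begin{equation}\label{eq:comp}
h_k(T)=\min_R\Big[g(R)+\sum_{v\notin R}r_v\,h(T_v)\Big],
\end{equation}
where $R$ ranges over sets of nodes of $\Gamma$. This function is nondecreasing and vanishes at $\emptyset$. Taking $R$ to be all nodes gives $h_k(N)\le1$.

For submodularity, let $R$ and $R'$ be minimizers for $T$ and $T'$. Use $R\cup R'$ for $T\cup T'$ and $R\cap R'$ for $T\cap T'$. The sum of the $g$ terms does not increase, by submodularity of $g$. The terms of a node outside $R\cup R'$ do not increase in total, by submodularity of $h$. A node in exactly one of $R$ and $R'$ now contributes $r_vh(T_v\cap T_v')$, which is no larger by monotonicity. A node in both contributes nothing. Thus $h_k\in\Sub$.

For $i=(v,u)$ put $s_i=r_vs_u$. These numbers sum to $(29/4)^k$. Taking $R=\emptyset$ gives $h_k(\{i\})\le s_i$. By submodularity, \eqref{eq:normal} will follow once we show
\[
h_k(\nei)\le h_k(\nei\cup\{i\})-s_i.
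\]
Let $R$ be a minimizer for $\nei\cup\{i\}$. This set meets only blocks in $\nee_v\cup\{v\}$, so we may assume $R\subseteq\nee_v\cup\{v\}$. If $v\notin R$, using the same $R$ for $\nei$ lowers the expression in \eqref{eq:comp} by $r_vs_u$. If $v\in R$, use $R\setminus\{v\}$. The $g$ term drops by at least $r_v$, since $R\setminus\{v\}\subseteq\nee_v$. The new term is $r_vh(\nee_u)\le r_v(1-s_u)$. The net decrease is again at least $r_vs_u$.
\end{proof}

Let $S=N\times\{0,1\}$. For each $i$, call one of the elements $(i,0),(i,1)$ by the name $p_i$ and the other by $q_i$. Let $X_i=\{\{p_i\},\{q_i\}\}$ and
\[
f(T)=h_k(\{i:p_i\in T\})+\sum_{i:\,q_i\in T}s_i.
\]
Then $f\in\Sub$. The profile $p=(\{p_i\})_i$ has welfare at most $1$, and the profile $(\{q_i\})_i$ has welfare $(29/4)^k$. It suffices to choose the names so that $p$ is an equilibrium.

For a consistent valid design any naming works, since \eqref{eq:sandwich} and \eqref{eq:normal} give
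\[
U_i(\{p_i\},p_\nei)\ge s_i=f(\{q_i\})\ge U_i(\{q_i\},p_\nei).
\]

For a local design, note that \eqref{eq:normal} and submodularity give, for every $T\subseteq\{p_i,q_i\}\cup\{p_j:j\in\nei\}$,
\[
f(T)=h_k(\{j\in\nei:p_j\in T\})+s_i\,|T\cap\{p_i,q_i\}|.
\]
These values depend only on the names chosen for agents in $\nei$. The same is therefore true of agent $i$'s utilities for $\{(i,0)\}$ and $\{(i,1)\}$ against $p_\nei$. Process the agents in topological order, and let $p_i$ be an element that agent $i$ weakly prefers. Later choices do not change this preference, so $p$ is an equilibrium.

\subsection{Proof for Corollary~\ref{cor:und}}\label{app:und}

A set function is \emph{almost entropic} if it is a limit of entropy functions. On a fixed ground set these functions form a closed convex cone \cite{Yeung}. We use two further results. Yashfe \cite{Yashfe} proved that it is undecidable whether the rank function of a given finite matroid is almost entropic. Nguyen \cite{Nguyen} proved that the rank function of a connected matroid of positive rank spans an extreme ray of the cone of functions in $\Sub$ on its ground set.

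A matroid is almost entropic exactly when all its connected components are. It therefore suffices to reduce from a connected matroid of positive rank, with rank function $r$ on an ordered ground set $\Omega$.

Let $L(h)$ be the sum of the slacks at $h$ of all monotonicity and submodularity inequalities that are tight at $r$. For $h\in\Sub$ we have $L(h)\ge0$. By extremality, equality holds exactly when $h$ is a multiple of $r$. Expand
\[
h(\Omega)-L(h)=\sum_{j}h(P_j)-\sum_{l=1}^{c}h(Q_l),
\]
where sets may repeat and $P_1=\Omega$.

Build an acyclic graph $G$ as follows. For each $j$ and each $e\in P_j$, create an agent $(j,e)$ who observes the agents $(j,e')$ with $e'<e$. For each $l$, create an agent who observes all $(j,e)$ with $e\in Q_l$. Given variables $\xi$ on $G$, let $h(T)=H(\xi_{(j,e)}:e\in T)$.

By the chain rule, the conditional entropies of the agents with index $j$ sum to at most $h(P_j)$. That of agent $l$ is at most $H(\xi)-h(Q_l)$. Hence
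\begin{equation}\label{eq:und}
\begin{aligned}
\sum_iH(\xi_i|\xi_\nei)&\le c\,H(\xi)+h(\Omega)-L(h)\\
&\le(c+1)H(\xi),
\end{aligned}
\end{equation}
and so $\eta(G)\le c+1$.

Suppose $\eta(G)=c+1$. Along a maximizing sequence, the functions $h/H(\xi)$ have a limit point $\bar h$ with $\bar h(\Omega)=1$ and $L(\bar h)=0$. Then $\bar h=r/r(\Omega)$, so $r$ is almost entropic.

Conversely, suppose the entropy functions of a sequence of families $(\zeta_e)_{e\in\Omega}$ converge to $r$. Give agent $(j,e)$ the variable $\zeta_e$, and give each agent $l$ the whole family. The first inequality in \eqref{eq:und} is then an equality, $h(\Omega)=H(\xi)\to r(\Omega)$, and $L(h)\to0$. Thus $\eta(G)=c+1$.

The graph $G^+$ is acyclic. By Theorem~\ref{thm:ent}, $\poa^*(\Ent,G^+)>1/(c+2)$ if and only if $r$ is not almost entropic, which completes the reduction.

\end{document}
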